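\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\setC}{{\mathbb C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}
\title{A short proof of Xu's invariant subspace perturbation theorems for
$\Delta$-Hermitian and Hamiltonian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Xu's structured expansions for the
invariant subspaces that split from a defective eigenvalue of a
$\Delta$-Hermitian or Hamiltonian matrix. It rests on one bordered linear
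system and the implicit function theorem. For the Jordan blocks of size
$\rho$, it requires only two of Lidskii's matrices, $W_\rho$ and
$W_{\rho+1}$, to be invertible. The original theorems assume that all of
them are.
\end{abstract}

\section{Introduction}
Robustness and passivity questions in control lead to the study of multiple
eigenvalues of Hamiltonian matrices under Hamiltonian perturbations, e.g.,
\cite{MehX08,MehX23}. For a general matrix $C+tD$, the Jordan blocks of $C$
of size $\rho$ generically produce eigenvalues that move by the order
$t^{1/\rho}$. The leading coefficients are determined by matrices
$W_1,\ldots,W_m$ formed from $D$ and the eigenvectors of $C$
\cite{Lid66,MorBO97,VisL60}. Assuming that all $W_k$ are invertible, Xu
expanded the corresponding invariant subspaces, first for general matrices
\cite{Xu23} and then, with bases that respect the structure, for
$\Delta$-Hermitian and Hamiltonian matrices \cite{Xu25}.

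The only proof of the structured theorems that we know is spread over these
two papers. In \cite{Xu23} the Jordan form is scaled, permuted and reduced
to a block pencil, from which the expansions are extracted. In \cite{Xu25}
that result is combined with a structure-preserving block diagonalization
built from two Riccati equations, a Sylvester equation and several
congruences. In this paper we replace both parts. A linear system expresses
a candidate basis through its eigenvector components. The equations that
remain become affine and nonsingular at $t=0$, so the implicit function
theorem solves them. The structure is then imposed by normalizing one Gram
matrix. This proves the main results \cite[Theorems~5 and~8]{Xu25}, their
Hamiltonian versions \cite[Theorems~11 and~14]{Xu25}, and the versions for
smaller subspaces \cite[Theorems~6, 9, 12 and~15]{Xu25}, with all the stated
orders. For the subspace results only $W_\rho$ and $W_{\rho+1}$ have to be
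invertible. Neither Lidskii's theorem nor any perturbation result of
\cite{Xu23,Xu25} is used.

The tools are known. The substitution $z=t^{1/\rho}$, followed by a
rescaling, is Lidskii's \cite{Lid66,MorBO97}. Our linear system is a Grushin
problem. With a scalar spectral parameter, Sj\"ostrand and Zworski
\cite[Sections~2.2 and~5.1]{SjoZ07} apply such problems to Jordan blocks and
to Lidskii's theory, and we claim no novelty for the part about eigenvalues.
Replacing the spectral parameter by a matrix is the idea of invariant pairs,
e.g., \cite{BeyEK11,Kre09}. What shortens the proof is to combine the two
and to take that matrix in block companion form.

Section~\ref{sec2} proves the required results for general matrices and
recalls the structured Jordan bases. Sections~\ref{sec3} and~\ref{sec4}
deal with $\Delta$-Hermitian and Hamiltonian matrices, and
Section~\ref{sec5} concludes.

We write $B^\ast$ for the conjugate transpose of $B$ and $\imath$ for the
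imaginary unit. The parameter $t$ is positive and sufficiently small, except
where we speak of analytic functions of it. A term $O(t^d)$ is bounded in
norm by a constant times $t^d$. The dependence of a matrix on $t$ is usually
not displayed. An empty square matrix is invertible, with determinant $1$.

\section{Preliminaries}\label{sec2}
Let $C,D\in\setC^{n\times n}$, and let $\lambda$ be an eigenvalue of $C$
whose Jordan structure consists of $s_k\ge0$ blocks of size $k$, for
$k=1,\ldots,m$. Put $p=\sum_k ks_k$ and $N=\diag(N_1,\ldots,N_m)$, where
$N_k$ is the $k\times k$ block matrix with $I_{s_k}$ on the block
superdiagonal and zeros elsewhere. Let $V,L\in\setC^{n\times p}$ be right
and left Jordan bases,
\begin{equation}\label{bases}
CV=V(\lambda I+N),\qquad L^\ast C=(\lambda I+N)L^\ast,\qquad L^\ast V=I_p.
\end{equation}
Such bases are partitioned conformably with $N$ into blocks $V_{kj},L_{kj}$
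with $s_k$ columns, $1\le j\le k\le m$. For $A=C-\lambda I$ we have
$AV_{kj}=V_{k,j-1}$ (with $V_{k0}=0$) and $L_{kk}^\ast A=0$, and the columns
of $V_{11},\ldots,V_{m1}$ span $\ker A$. Lidskii's matrices are
\begin{equation}\label{defw}
W_i=[w_{kl}]_{k,l=i}^m\quad(1\le i\le m+1),\qquad
w_{kl}=L_{kk}^\ast DV_{l1}.
\end{equation}

Fix $\rho$ with $s_\rho>0$ (otherwise there is nothing to prove), and put
\[
z=t^{1/\rho}.
\]
If $W_{\rho+1}$ is invertible, define the families $G=(G_{k\rho})_{k\ge\rho}$
and $G^{(c)}=(G^{(c)}_{k\rho})_{k\ge\rho}$ and the matrix $S_\rho$ by
$G_{\rho\rho}=G^{(c)}_{\rho\rho}=I_{s_\rho}$ and
\begin{equation}\label{defs}
[G_{k\rho}]_{k>\rho}=-W_{\rho+1}^{-1}[w_{k\rho}]_{k>\rho},\quad
[G^{(c)}_{k\rho}]_{k>\rho}=-W_{\rho+1}^{-\ast}[w_{\rho k}^\ast]_{k>\rho},\quad
S_\rho=\sum_{k\ge\rho}w_{\rho k}G_{k\rho},
\end{equation}
where the brackets denote block columns. Being the Schur complement of
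$W_{\rho+1}$ in $W_\rho$, the matrix $S_\rho$ is invertible exactly when
$W_\rho$ is. Let $\mu_1,\ldots,\mu_{\rho s_\rho}$ be the zeros of
$\det(\mu^\rho I-S_\rho)$, that is, the $\rho$th roots of the eigenvalues of
$S_\rho$. Denote the block rows of $I_{\rho s_\rho}$ by
$e_1,\ldots,e_\rho\in\setC^{s_\rho\times\rho s_\rho}$. For
$Y\in\setC^{s_\rho\times\rho s_\rho}$ let $\Theta[Y]$ be the block companion
matrix with block rows $e_2,\ldots,e_\rho,Y$. Then
\begin{equation}\label{comp}
e_1\Theta[Y]^{j-1}=e_j\quad(1\le j\le\rho),\qquad e_1\Theta[Y]^\rho=Y.
\end{equation}
Put $\Theta_\rho=\Theta[S_\rho e_1]$. This is the matrix
$\Theta_\rho(S_\rho)$ of \cite{Xu25}.

All our expansions have one shape. For a constant matrix $F$ with
$\rho s_\rho$ rows, we write $X\sim(V,G,F)$ if
\begin{equation}\label{shape}
X=\sum_{k=1}^m\sum_{j=1}^{\min(k,\rho)}z^{j-1}V_{kj}X_{kj}+O(t),\qquad
X_{kj}=\begin{cases}O(z^{\rho-k})&k<\rho,\\
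G_{k\rho}e_jF+O(z)&k\ge\rho.\end{cases}
\end{equation}
For a constant matrix $Z_0$, the definition gives
\begin{equation}\label{mult}
X\sim(V,G,F),\quad Z=Z_0+O(z)\quad\Longrightarrow\quad XZ\sim(V,G,FZ_0).
\end{equation}

\begin{remark}\label{rem1}
By (\ref{shape}), up to the remainder $O(t)$, the coefficient of $V_{kj}$ in
$X$ is
\[
\begin{cases}
O(t^{1-(k-j+1)/\rho})&k<\rho,\\
t^{(j-1)/\rho}e_jF+O(t^{j/\rho})&k=\rho,\\
G_{k\rho}e_1F+O(t^{1/\rho})&k>\rho,\ j=1,\\
O(t^{\min(j-1,\rho)/\rho})&k>\rho,\ j>1.
\end{cases}
\]
This is the form in which the expansions are tabulated in \cite{Xu25}.
\end{remark}

The first lemma eliminates everything except the eigenvector components.

\begin{lemma}\label{lem1}
Fix $d\ge1$. For $(t,M)\in\setC\times\setC^{d\times d}$ near $(0,0)$ and any
$Q=(Q_1,\ldots,Q_m)$ with $Q_k\in\setC^{s_k\times d}$, the linear system
\begin{equation}\label{border}
XM-(A+tD)X=\sum_{k=1}^mV_{kk}R_k,\qquad L_{k1}^\ast X=Q_k\quad(1\le k\le m)
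\end{equation}
has a unique solution $X\in\setC^{n\times d}$, $R_k\in\setC^{s_k\times d}$.
It has the form
\begin{equation}\label{sol}
X=\sum_{k=1}^m\sum_{j=1}^kV_{kj}Q_kM^{j-1}+t\,g(t,M,Q),\qquad
R_k=Q_kM^k-t\,h_k(t,M,Q),
\end{equation}
where $g$ and $h_k$ are analytic and linear in $Q$, and
$h_k(0,0,Q)=\sum_lw_{kl}Q_l$.
\end{lemma}
\begin{proof}
The system is square. Suppose $t$, $M$ and $Q$ vanish. Multiplying the first
equation by $L_{kk}^\ast$ gives $R_k=0$. Hence $AX=0$, so
$X=\sum_kV_{k1}L_{k1}^\ast X=0$. Thus the system is nonsingular at and near
$(t,M)=(0,0)$, and its solution is analytic and linear in $Q$.

For $t=0$ the matrices (\ref{sol}) solve (\ref{border}), because $XM-AX$
telescopes to $\sum_kV_{kk}Q_kM^k$. By analyticity, (\ref{sol}) follows for
all small $t$. Finally, for $M=0$, multiplication by $L_{kk}^\ast$ gives
$R_k=-tL_{kk}^\ast DX$ with $X=\sum_lV_{l1}Q_l+O(t)$. This determines
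$h_k(0,0,Q)$.
\end{proof}

Part (a) of the next lemma is Lidskii's theorem in the form given in
\cite{MorBO97}. When all $W_k$ are invertible, part (b) corresponds to the
result of \cite{Xu23} on which \cite{Xu25} relies.

\begin{lemma}\label{lem2}
Suppose $W_{\rho+1}$ is invertible.
\begin{enumerate}
\item[(a)] Counted with multiplicity, $C+tD$ has eigenvalues
$\lambda+z\mu_i+o(z)$, $i=1,\ldots,\rho s_\rho$.
\item[(b)] If $W_\rho$ is also invertible, there are $\wt V\sim(V,G,I)$ and
$\wt\Theta=\Theta_\rho+O(z)$ with
\[
(C+tD)\wt V=\wt V(\lambda I+z\wt\Theta).
\]
In the expansion (\ref{shape}) of $\wt V$ one has $X_{\rho j}=e_j$ exactly.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $t=z^\rho$ and $M=z\Theta$ in Lemma~\ref{lem1}. Then
$R_k=z^{\min(k,\rho)}f_k$, where
\begin{equation}\label{deff}
f_k(z,\Theta,Q)=\begin{cases}
Q_k\Theta^k-z^{\rho-k}h_k(z^\rho,z\Theta,Q)&k\le\rho,\\
z^{k-\rho}Q_k\Theta^k-h_k(z^\rho,z\Theta,Q)&k>\rho.
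\end{cases}
\end{equation}
These functions are analytic near every point with $z=0$, and
\begin{equation}\label{limit}
f_k(0,\Theta,Q)=\begin{cases}
Q_k\Theta^k&k<\rho,\\
Q_\rho\Theta^\rho-\sum_lw_{\rho l}Q_l&k=\rho,\\
-\sum_lw_{kl}Q_l&k>\rho.
\end{cases}
\end{equation}

(a) Take $d=1$ and $\Theta=\mu$. Regard $Q$ and $R=(R_k)$ as column vectors,
and write the solution of (\ref{border}) as $X=\mathcal XQ$,
$R=\mathcal RQ$. With $V_\bullet=[V_{11},V_{22},\ldots,V_{mm}]$ and
$L_\bullet=[L_{11},L_{21},\ldots,L_{m1}]$,
\[
\mat{z\mu I-A-tD&-V_\bullet\\L_\bullet^\ast&0}
\mat{I&\mathcal X\\0&\mathcal R}
=\mat{z\mu I-A-tD&0\\L_\bullet^\ast&I}.
\]
The first factor is the matrix of (\ref{border}), so its determinant tends
to a nonzero constant as $z\to0$. After its $k$th block row is divided by
$z^{\min(k,\rho)}$, the matrix $\mathcal R$ tends to the matrix of the linear
map (\ref{limit}). The latter is block lower triangular, with diagonal blocks
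$\mu^kI_{s_k}$ for $k<\rho$ and $\diag(\mu^\rho I_{s_\rho},0)-W_\rho$. The
last block has determinant $\det(-W_{\rho+1})\det(\mu^\rho I-S_\rho)$. Hence,
with $\nu=\sum_k\min(k,\rho)s_k$ and $q=\sum_{k<\rho}ks_k$,
\[
z^{-\nu}\det(z\mu I-A-tD)\longrightarrow c\,\mu^q\det(\mu^\rho I-S_\rho),
\qquad c\ne0,
\]
locally uniformly in $\mu$. Hurwitz's theorem on the convergence of zeros
gives (a).

(b) Take $d=\rho s_\rho$, $Q_\rho=e_1$ and $\Theta=\Theta[Y]$ with $Y$ near
$S_\rho e_1$. Then $\Theta$ is invertible, because $S_\rho$ is. Consider the
square system
\begin{equation}\label{system}
f_k\Theta^{-k}=0\quad(k<\rho),\qquad f_k=0\quad(k\ge\rho)
\end{equation}
in the unknowns $Y$ and $Q_k$, $k\ne\rho$. By (\ref{comp}) and
(\ref{limit}), at $z=0$ it is the affine system
\[
Q_k=0\quad(k<\rho),\qquad -\sum_lw_{kl}Q_l=0\quad(k>\rho),\qquad
Y-\sum_lw_{\rho l}Q_l=0.
\]
Solving from left to right, we find exactly one solution: $Q_k=0$ for
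$k<\rho$, $Q_k=G_{k\rho}e_1$ for $k>\rho$, and $Y=S_\rho e_1$. The linear
part of this system, which is the Jacobian of (\ref{system}) there, is
therefore nonsingular. By the implicit function theorem, the solution extends
to a solution of (\ref{system}) that is analytic in $z$ near $0$.

Let $\wt\Theta=\Theta[Y(z)]=\Theta_\rho+O(z)$, and let $\wt V$ be the
corresponding $X$. All $R_k$ vanish, so (\ref{border}) is the asserted
invariance relation. For $k\ge\rho$ we have $Q_k=G_{k\rho}e_1+O(z)$. For
$k<\rho$, (\ref{deff}) gives
$Q_k=z^{\rho-k}h_k\wt\Theta^{-k}=O(z^{\rho-k})$. The terms of (\ref{sol})
with $j>\rho$ are $O(t)$. So, by (\ref{comp}), formula (\ref{sol}) is the
expansion (\ref{shape}) with $F=I$, $X_{kj}=Q_k\wt\Theta^{j-1}$ and
$X_{\rho j}=e_j$.
\end{proof}

We next compute Gram matrices. Given diagonal matrices $\Sigma_k$ of order
$s_k$ with diagonal entries $\pm1$, let $\Gamma_k$ be the $k\times k$ block
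matrix with $\Sigma_k$ on the block antidiagonal and zeros elsewhere, and put
\begin{equation}\label{defgamma}
\Gamma=\diag(\Gamma_1,\ldots,\Gamma_m).
\end{equation}
Then $\Gamma=\Gamma^\ast=\Gamma^{-1}$ and $\Gamma N^\ast\Gamma=N$. When all
$\Sigma_k=I$ we write $P$ and $P_k$ for $\Gamma$ and $\Gamma_k$. Right
multiplication by $P$ reverses each Jordan chain, $(VP)_{kj}=V_{k,k+1-j}$,
and $e_jP_\rho=e_{\rho+1-j}$.

\begin{lemma}\label{lem3}
Let $X\sim(V,G,I)$ and $X'\sim(V',G',I)$, and let $\Delta$ be a constant
matrix with $V^\ast\Delta V'=\Gamma$. Then
$X^\ast\Delta X'=z^{\rho-1}(\Gamma_\rho+O(z))$.
\end{lemma}
\begin{proof}
Insert (\ref{shape}). The remainders contribute $O(t)=O(z^\rho)$. The other
nonzero terms are $z^{k-1}X_{kj}^\ast\Sigma_kX'_{k,k+1-j}$. They are
$O(z^\rho)$ if $k>\rho$, and $O(z^{k-1+2(\rho-k)})=O(z^\rho)$ if $k<\rho$.
Those with $k=\rho$ add up to
$z^{\rho-1}\sum_je_j^\ast\Sigma_\rho e_{\rho+1-j}+O(z^\rho)
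=z^{\rho-1}\Gamma_\rho+O(z^\rho)$.
\end{proof}

\begin{lemma}\label{lem4}
In the setting of Lemma~\ref{lem2}(b), there is
$\wt L\sim(LP,G^{(c)},P_\rho)$ with
\[
(C+tD)^\ast\wt L=\wt L(\lambda I+z\wt\Theta)^\ast,\qquad
\wt V^\ast\wt L=z^{\rho-1}I.
\]
\end{lemma}
\begin{proof}
The relations (\ref{bases}) hold with $C^\ast,\bar\lambda,LP,VP$ in place of
$C,\lambda,V,L$. With $D^\ast$ in place of $D$, the blocks $w_{kl}$ become
$w_{lk}^\ast$, so $W_k$ and $G$ become $W_k^\ast$ and $G^{(c)}$.
Lemma~\ref{lem2}(b) gives $\wh L\sim(LP,G^{(c)},I)$ with
$(C+tD)^\ast\wh L=\wh LK$ for some $K$. Since $V^\ast LP=P$,
Lemma~\ref{lem3} gives $\wt V^\ast\wh L=z^{\rho-1}R$ with $R=P_\rho+O(z)$.

Put $\wt L=\wh LR^{-1}$. Then $\wt V^\ast\wt L=z^{\rho-1}I$, and the
expansion follows from (\ref{mult}). Multiplying
$(C+tD)^\ast\wt L=\wt L\,RKR^{-1}$ by $\wt V^\ast$ shows that
$RKR^{-1}=(\lambda I+z\wt\Theta)^\ast$.
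\end{proof}

We also need two standard facts. The first is the square root construction
familiar from polar decompositions in indefinite inner products
\cite{BolMRRR97}. The second, see \cite[Chapter~II]{Kat95}, is used only for
the smaller subspaces. Call $(F,\Omega)$ a {\em simple pair} of a matrix
$\Theta$ if $F$ has full column rank, $\Theta F=F\Omega$, and every
eigenvalue of $\Omega$ has the same algebraic multiplicity in $\Omega$ as in
$\Theta$.

\begin{lemma}\label{lem5}
\begin{enumerate}
\item[(a)] Let $R_0$ be Hermitian and invertible, and let $R=R_0+O(z)$ be
Hermitian. Then $Z^\ast RZ=R_0$ for some $Z=I+O(z)$.
\item[(b)] Let $(F,\Omega)$ be a simple pair of $\Theta$, and let
$\wt\Theta=\Theta+O(z)$. Then $\wt\Theta\wt F=\wt F\wt\Omega$ for some
$\wt F=F+O(z)$ and $\wt\Omega=\Omega+O(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $K=R_0^{-1}R=I+O(z)$ satisfies $K^\ast R_0=R_0K$. Define
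$Z=K^{-1/2}$ by the binomial series. Its coefficients are real, so
$Z^\ast R_0=R_0Z$ and $Z^\ast RZ=R_0ZKZ=R_0$.

(b) Let $\wt\Pi=\frac1{2\pi\imath}\oint(\mu I-\wt\Theta)^{-1}d\mu$ over a
fixed contour that encloses the eigenvalues of $\Omega$ and no others of
$\Theta$. This projector commutes with $\wt\Theta$. It differs by $O(z)$ from
the spectral projector of $\Theta$ onto $\range F$, so the two have the same
rank. Take $\wt F=\wt\Pi F$ and
$\wt\Omega=(F^\ast\wt F)^{-1}F^\ast\wt\Theta\wt F$.
\end{proof}

For an invertible Hermitian $\Delta$, a matrix $C$ is called
{\em $\Delta$-Hermitian} if $\Delta C=C^\ast\Delta$. The following part of
the classical canonical form \cite{GohLR83} serves only to provide the bases
in which the theorems are stated.

\begin{proposition}\label{pro}
Let $C$ be $\Delta$-Hermitian, and let $\lambda$ and $N$ be as above.
\begin{enumerate}
\item[(i)] If $\lambda$ is nonreal, there are $V,V_c\in\setC^{n\times p}$ with
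\begin{equation}\label{nonreal}
CV=V(\lambda I+N),\qquad CV_c=V_c(\lambda I+N)^\ast,\qquad
V^\ast\Delta V_c=I_p.
\end{equation}
\item[(ii)] If $\lambda=\alpha$ is real, there are $U\in\setC^{n\times p}$ and
$\Gamma$ of the form (\ref{defgamma}) with
\begin{equation}\label{real}
CU=U(\alpha I+N),\qquad U^\ast\Delta U=\Gamma.
\end{equation}
\end{enumerate}
\end{proposition}

\section{Invariant subspace perturbations of $\Delta$-Hermitian matrices}
\label{sec3}
In this section $C$ and $D$ are $\Delta$-Hermitian. The lemmas above apply
directly to $C+tD$ once the left basis $L$ is identified.

\subsection{Nonreal eigenvalue case}
Let $\lambda$ be nonreal and let $V,V_c$ satisfy (\ref{nonreal}). Then
(\ref{bases}) holds with $L=\Delta V_c$. Writing $V_{kj}^{(c)}$ for the
blocks of $V_c$, we have
\[
w_{kl}=(V_{kk}^{(c)})^\ast\Delta DV_{l1}.
\]
Let $W_k$, $G$, $G^{(c)}$, $S_\rho$, $\mu_i$ and $\Theta_\rho$ be formed from
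these blocks as in Section~\ref{sec2}.

\begin{theorem}\label{thm1}
With this notation, suppose $W_{\rho+1}$ is invertible, and let
$z=t^{1/\rho}$.
\begin{enumerate}
\item[(a)] $C+tD$ has $\rho s_\rho$ pairs of eigenvalues
$\lambda_i(t),\overline{\lambda_i(t)}$ with
$\lambda_i(t)=\lambda+z\mu_i+o(z)$.
\item[(b)] Suppose $W_\rho$ is also invertible. There are
\[
\wt V\sim(V,G,I),\qquad \wt V^{(c)}\sim(V_cP,G^{(c)},P_\rho),\qquad
\wt\Theta=\Theta_\rho+O(z),
\]
with $X_{\rho j}=e_j$ in the expansion of $\wt V$, such that
$\wt U=[\wt V,\wt V^{(c)}]$ satisfies
\begin{equation}\label{res1}
(C+tD)\wt U=\wt U\mat{\lambda I+z\wt\Theta&0\\0&(\lambda I+z\wt\Theta)^\ast},
\qquad \wt U^\ast\Delta\wt U=t^{1-1/\rho}\mat{0&I\\I&0}.
\end{equation}
\item[(c)] In the setting of (b), let $(F,\Omega)$ be a simple pair of
$\Theta_\rho$, and let $\Theta_\rho^\ast F^{(c)}=F^{(c)}\Omega^\ast$ and
$F^\ast F^{(c)}=I$. There are $\wt F=F+O(z)$, $\wt F^{(c)}=F^{(c)}+O(z)$ and
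$\wt\Omega=\Omega+O(z)$ with
\begin{equation}\label{subpair}
\wt\Theta\wt F=\wt F\wt\Omega,\qquad
\wt\Theta^\ast\wt F^{(c)}=\wt F^{(c)}\wt\Omega^\ast,\qquad
\wt F^\ast\wt F^{(c)}=I.
\end{equation}
One has $\wt V\wt F\sim(V,G,F)$ and
$\wt V^{(c)}\wt F^{(c)}\sim(V_cP,G^{(c)},P_\rho F^{(c)})$, and (\ref{res1})
holds with $[\wt V\wt F,\wt V^{(c)}\wt F^{(c)}]$ and $\wt\Omega$ in place of
$\wt U$ and $\wt\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Lemma~\ref{lem2}(a), and note that $C+tD$ is similar to its
conjugate transpose.

(b) Take $\wt V,\wt\Theta,\wt L$ from Lemmas~\ref{lem2} and~\ref{lem4}. Put
$\wt V^{(c)}=\Delta^{-1}\wt L$ and $M=\lambda I+z\wt\Theta$. Since
$\Delta^{-1}L=V_c$ and $(C+tD)\Delta^{-1}=\Delta^{-1}(C+tD)^\ast$, these
lemmas give every assertion except that the diagonal blocks $K_1,K_2$ of
$\wt U^\ast\Delta\wt U$ vanish. As $\Delta(C+tD)$ is Hermitian,
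\[
K_1M=M^\ast K_1,\qquad K_2M^\ast=MK_2.
\]
The spectra of $M$ and $M^\ast$ tend to $\lambda$ and $\bar\lambda$, so they
are disjoint. Hence $K_1=K_2=0$.

(c) Lemma~\ref{lem5}(b) gives $\wt F$ and $\wt\Omega$. Applied to the simple
pair $(F^{(c)},\Omega^\ast)$ of $\Theta_\rho^\ast$, it gives
$\wh F=F^{(c)}+O(z)$ whose range is invariant under $\wt\Theta^\ast$. Put
$\wt F^{(c)}=\wh F(\wt F^\ast\wh F)^{-1}$. Then $\wt F^\ast\wt F^{(c)}=I$ and
$\wt\Theta^\ast\wt F^{(c)}=\wt F^{(c)}K$ for some $K$. Multiplication by
$\wt F^\ast$ gives $K=\wt\Omega^\ast$. The rest follows from (b) and
(\ref{mult}).
\end{proof}

\begin{remark}
In (c), the companion form of $\Theta_\rho$ gives $e_jF=Q\Omega^{j-1}$ and
$e_jP_\rho F^{(c)}=Q^{(c)}(\Omega^\ast)^{j-1}$, where $Q=e_1F$ and
$Q^{(c)}=e_\rho F^{(c)}$. With $(V_cP)_{kj}=V^{(c)}_{k,k+1-j}$,
Remark~\ref{rem1} turns (b) and (c) into the formulas displayed in
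\cite[Theorems~5 and~6]{Xu25}. The theorems below translate in the same way.
\end{remark}

\subsection{Real eigenvalue case}
Let $\lambda=\alpha$ be real and let $U$ satisfy (\ref{real}). Since
$\Gamma^2=I$ and $\Gamma N^\ast=N\Gamma$, the relations (\ref{bases}) hold
with $V=U$ and $L=\Delta U\Gamma$. Here $L_{kk}=\Delta U_{k1}\Sigma_k$, so
\[
w_{kl}=\Sigma_kU_{k1}^\ast\Delta DU_{l1}.
\]
Let $W_k$, $G$, $S_\rho$, $\mu_i$ and $\Theta_\rho$ be formed from these
blocks.

\begin{theorem}\label{thm2}
With this notation, suppose $W_{\rho+1}$ is invertible, and let
$z=t^{1/\rho}$.
\begin{enumerate}
\item[(a)] $C+tD$ has $\rho s_\rho$ eigenvalues $\alpha+z\mu_i+o(z)$.
\item[(b)] Suppose $W_\rho$ is also invertible. There are $\wt U\sim(U,G,I)$
and $\wt\Theta=\Theta_\rho+O(z)$ with
\begin{equation}\label{res2}
(C+tD)\wt U=\wt U(\alpha I+z\wt\Theta),\qquad
\wt U^\ast\Delta\wt U=t^{1-1/\rho}\Gamma_\rho.
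\end{equation}
\item[(c)] In the setting of (b), let $(F,\Omega)$ be a simple pair of
$\Theta_\rho$ with $\Delta_\Omega=F^\ast\Gamma_\rho F$ invertible. There are
$\wt F=F+O(z)$ and $\wt\Omega=\Omega+O(z)$ with
\begin{equation}\label{subreal}
\wt\Theta\wt F=\wt F\wt\Omega,\qquad
\wt F^\ast\Gamma_\rho\wt F=\Delta_\Omega.
\end{equation}
One has $\wt U\wt F\sim(U,G,F)$, and (\ref{res2}) holds with
$\wt U\wt F,\wt\Omega,\Delta_\Omega$ in place of
$\wt U,\wt\Theta,\Gamma_\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem2}(a).

(b) Let $\wh U,\wh\Theta$ be the matrices given by Lemma~\ref{lem2}(b). By
Lemma~\ref{lem3}, $\wh U^\ast\Delta\wh U=z^{\rho-1}R$ with a Hermitian
$R=\Gamma_\rho+O(z)$. Lemma~\ref{lem5}(a) gives $Z=I+O(z)$ with
$Z^\ast RZ=\Gamma_\rho$. Put $\wt U=\wh UZ$ and
$\wt\Theta=Z^{-1}\wh\Theta Z$, and use (\ref{mult}).

(c) Let $\wh F,\wh\Omega$ be the matrices given by Lemma~\ref{lem5}(b). Apply
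Lemma~\ref{lem5}(a) to $\wh F^\ast\Gamma_\rho\wh F=\Delta_\Omega+O(z)$ to
obtain a new $Z=I+O(z)$. Then $\wt F=\wh FZ$ and
$\wt\Omega=Z^{-1}\wh\Omega Z$ satisfy (\ref{subreal}). The rest follows from
(b) and (\ref{mult}).
\end{proof}

\begin{remark}\label{rem3}
The invertibility of $W_\rho$ cannot simply be omitted from (b). Take
\[
\Delta=\mat{1&0&0\\0&0&1\\0&1&0},\qquad C+tD=\mat{0&t&0\\0&0&1\\t&0&0},
\]
with $\alpha=0$, $U=I$ and $\rho=m=2$, so that $W_2=0$. The relations
(\ref{res2}) would give a two-dimensional invariant subspace on which $C+tD$
has trace $z\operatorname{tr}\wt\Theta=O(t)$. But the eigenvalues are the
cube roots of $t^2$, and the sum of any two of them has modulus $t^{2/3}$.
\end{remark}

\section{Invariant subspace perturbations for Hamiltonian matrices}
\label{sec4}
Let $J=\mat{0&I_n\\-I_n&0}$. In this section $H,T\in\setC^{2n\times2n}$ are
{\em Hamiltonian}, that is, $JH$ and $JT$ are Hermitian. Thus
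\begin{equation}\label{ham}
J(H+tT)=-(H+tT)^\ast J.
\end{equation}
The matrix $N$ now describes the Jordan blocks of the chosen eigenvalue of
$H$.

\subsection{Nonimaginary eigenvalue case}
Let $\lambda\ne-\bar\lambda$, and let $\Xi,\Xi_c$ satisfy
\[
H\Xi=\Xi(\lambda I+N),\qquad H\Xi_c=-\Xi_c(\lambda I+N)^\ast,\qquad
\Xi^\ast J\Xi_c=I_p.
\]
These relations are equivalent to (\ref{bases}) with $C=H$, $V=\Xi$ and
$L=J\Xi_c$. With $D=T$,
\[
w_{kl}=-(\Xi_{kk}^{(c)})^\ast JT\Xi_{l1}.
\]
Let $W_k$, $G$, $G^{(c)}$, $S_\rho$, $\mu_i$ and $\Theta_\rho$ be formed from
these blocks. In the notation of \cite[Theorem~11]{Xu25}, our $W_k$ and
$S_\rho$ are $-\Psi_k$ and $-\wh S_\rho$.

\begin{theorem}\label{thm3}
With this notation, suppose $W_{\rho+1}$ is invertible, and let
$z=t^{1/\rho}$.
\begin{enumerate}
\item[(a)] $H+tT$ has $\rho s_\rho$ pairs of eigenvalues
$\lambda_i(t),-\overline{\lambda_i(t)}$ with
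$\lambda_i(t)=\lambda+z\mu_i+o(z)$.
\item[(b)] Suppose $W_\rho$ is also invertible. There are
$\wt\Xi\sim(\Xi,G,I)$, with $X_{\rho j}=e_j$ in its expansion,
$\wt\Xi^{(c)}\sim(\Xi_cP,G^{(c)},P_\rho)$ and $\wt\Theta=\Theta_\rho+O(z)$
such that $\wt\Phi=[\wt\Xi,\wt\Xi^{(c)}]$ satisfies
\begin{equation}\label{res3}
(H+tT)\wt\Phi=\wt\Phi
\mat{\lambda I+z\wt\Theta&0\\0&-(\lambda I+z\wt\Theta)^\ast},\qquad
\wt\Phi^\ast J\wt\Phi=t^{1-1/\rho}\mat{0&I\\-I&0}.
\end{equation}
\item[(c)] In the setting of (b), let $F,F^{(c)},\Omega$ be as in
Theorem~\ref{thm1}(c). There are $\wt F,\wt F^{(c)},\wt\Omega$ that differ
from them by $O(z)$ and satisfy (\ref{subpair}). One has
$\wt\Xi\wt F\sim(\Xi,G,F)$ and
$\wt\Xi^{(c)}\wt F^{(c)}\sim(\Xi_cP,G^{(c)},P_\rho F^{(c)})$, and
(\ref{res3}) holds with $[\wt\Xi\wt F,\wt\Xi^{(c)}\wt F^{(c)}]$ and
$\wt\Omega$ in place of $\wt\Phi$ and $\wt\Theta$.
\end{enumerate}
\end{theorem}
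\begin{proof}
Part (a) follows from Lemma~\ref{lem2}(a) and (\ref{ham}). For (b), take
$\wt\Xi=\wt V$ and $\wt\Xi^{(c)}=J^{-1}\wt L$ from Lemmas~\ref{lem2}
and~\ref{lem4}, and put $M=\lambda I+z\wt\Theta$. Together with (\ref{ham})
and $J^\ast=-J$, the lemmas give everything except the diagonal blocks
$K_1,K_2$ of $\wt\Phi^\ast J\wt\Phi$. By (\ref{ham}), $K_1M=-M^\ast K_1$ and
$K_2M^\ast=-MK_2$. The spectra of $M$ and $-M^\ast$ are disjoint, so
$K_1=K_2=0$. The construction in the proof of Theorem~\ref{thm1}(c) uses only
$\wt\Theta=\Theta_\rho+O(z)$, so it also gives (c).
\end{proof}

\subsection{Purely imaginary eigenvalue case}
Let $\imath\alpha$ be an eigenvalue of $H$ with $\alpha$ real. The matrices
$C=-\imath H$ and $D=-\imath T$ are $\Delta$-Hermitian for
$\Delta=-\imath J$. For $U=\Phi$, the relations (\ref{real}) and the blocks
$w_{kl}$ become
\[
H\Phi=\imath\Phi(\alpha I+N),\qquad \Phi^\ast J\Phi=\imath\Gamma,\qquad
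w_{kl}=-\Sigma_k\Phi_{k1}^\ast JT\Phi_{l1}.
\]
Let $W_k$, $G$, $S_\rho$, $\mu_i$ and $\Theta_\rho$ be formed from these
blocks.

\begin{theorem}\label{thm4}
With this notation, suppose $W_{\rho+1}$ is invertible, and let
$z=t^{1/\rho}$.
\begin{enumerate}
\item[(a)] $H+tT$ has $\rho s_\rho$ eigenvalues $\imath(\alpha+z\mu_i)+o(z)$.
\item[(b)] Suppose $W_\rho$ is also invertible. There are
$\wt\Phi\sim(\Phi,G,I)$ and $\wt\Theta=\Theta_\rho+O(z)$ with
\begin{equation}\label{res4}
(H+tT)\wt\Phi=\imath\wt\Phi(\alpha I+z\wt\Theta),\qquad
\wt\Phi^\ast J\wt\Phi=\imath\,t^{1-1/\rho}\Gamma_\rho.
\end{equation}
\item[(c)] In the setting of (b), let $F,\Omega,\Delta_\Omega$ be as in
Theorem~\ref{thm2}(c). There are $\wt F=F+O(z)$ and $\wt\Omega=\Omega+O(z)$
that satisfy (\ref{subreal}). One has $\wt\Phi\wt F\sim(\Phi,G,F)$, and
(\ref{res4}) holds with $\wt\Phi\wt F,\wt\Omega,\Delta_\Omega$ in place of
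$\wt\Phi,\wt\Theta,\Gamma_\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
As in \cite{Xu25}, apply Theorem~\ref{thm2} to $C,D,\Delta$ and multiply by
$\imath$.
\end{proof}

\section{Conclusions}\label{sec5}
The structured expansions of \cite{Xu25} follow from the linear system
(\ref{border}), the implicit function theorem and a normalization of the Gram
matrix. No structure-preserving reduction of the perturbed matrix is needed.
The argument works for one block size $\rho$ at a time and needs only
$W_\rho$ and $W_{\rho+1}$ to be invertible. We have not described the
invariant subspaces when one of these two matrices is singular.
Remark~\ref{rem3} shows that the stated expansions can then fail.

\begin{thebibliography}{99}
\bibitem{BeyEK11}
W.-J. Beyn, C.~Effenberger, and D.~Kressner, \emph{Continuation of
eigenvalues and invariant pairs for parameterized nonlinear eigenvalue
problems}, Numer. Math. \textbf{119} (2011), 489--516.

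\bibitem{BolMRRR97}
Y.~Bolshakov, C.~V.~M. van~der Mee, A.~C.~M. Ran, B.~Reichstein, and
L.~Rodman, \emph{Polar decompositions in finite dimensional indefinite scalar
product spaces: general theory}, Linear Algebra Appl. \textbf{261} (1997),
91--141.

\bibitem{GohLR83}
I.~Gohberg, P.~Lancaster, and L.~Rodman, \emph{Matrices and indefinite scalar
products}, Birkh\"auser, Basel, 1983.

\bibitem{Kat95}
T.~Kato, \emph{Perturbation theory for linear operators}, Springer, Berlin,
1995.

\bibitem{Kre09}
D.~Kressner, \emph{A block Newton method for nonlinear eigenvalue problems},
Numer. Math. \textbf{114} (2009), 355--372.

\bibitem{Lid66}
V.~B. Lidskii, \emph{Perturbation theory of non-conjugate operators}, USSR
Comput. Math. Math. Phys. \textbf{6} (1966), 73--85.

\bibitem{MehX08}
V.~Mehrmann and H.~Xu, \emph{Perturbation of purely imaginary eigenvalues of
Hamiltonian matrices under structured perturbations}, Electron. J. Linear
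Algebra \textbf{17} (2008), 234--257.

\bibitem{MehX23}
V.~Mehrmann and H.~Xu, \emph{Eigenstructure perturbations for a class of
Hamiltonian matrices and solutions of related Riccati inequalities},
arXiv:2311.14202.

\bibitem{MorBO97}
J.~Moro, J.~V. Burke, and M.~L. Overton, \emph{On the
Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices
with arbitrary Jordan structure}, SIAM J. Matrix Anal. Appl. \textbf{18}
(1997), 793--817.

\bibitem{SjoZ07}
J.~Sj\"ostrand and M.~Zworski, \emph{Elementary linear algebra for advanced
spectral problems}, Ann. Inst. Fourier \textbf{57} (2007), 2095--2141;
arXiv:math/0312166.

\bibitem{VisL60}
M.~I. Vishik and L.~A. Lyusternik, \emph{The solution of some perturbation
problems for matrices and selfadjoint or non-selfadjoint differential
equations I}, Russian Math. Surveys \textbf{15} (1960), 1--73.

\bibitem{Xu23}
H.~Xu, \emph{Invariant subspace perturbation of a matrix with Jordan blocks},
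arXiv:2311.12219.

\bibitem{Xu25}
H.~Xu, \emph{Invariant subspace perturbations related to defective eigenvalues
of $\Delta$-Hermitian and Hamiltonian matrices}, arXiv preprint, September
2025.
\end{thebibliography}
\end{document}
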